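# Weighted lens depth: The breakdown point and the maximal bias of its median

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main reason for using a depth is that its deepest point resists outliers. The weighted lens depth learns its metric from the sample, so an outlier can also change the lenses of all the other observations. We ask how many added points it takes to move the deepest point, and how far they can move it. For $n$ observations on a manifold of dimension $d\ge2$ and a power $p>1$, the breakdown point converges to $(5-\sqrt{21})/2=0.2087\ldots$, whatever the manifold, the density and the power. Below this proportion, $m$ added points can move the deepest point by a distance of exact order $(m/n^{1/d})^{1-1/p}$, once $m$ exceeds a multiple of $n^{1/d}$. On closed manifolds this threshold is sharp: the depth remains uniformly consistent after adding any $o(n^{1/d})$ points.

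## 1. Introduction

Since Tukey (1975), the deepest point of a data set in $\mathbb R^D$ has served as a multivariate median. Its robustness is usually measured by the *breakdown point*, the smallest proportion of added observations that can send it to infinity, see Donoho and Huber (1983). For Tukey's median, Donoho and Gasko (1992) proved that this proportion is at least $1/(D+1)$ for data in general position, and that it tends to $1/3$ for centrally symmetric densities. Chen and Tyler (2002) computed the maximal bias of that median.

The *lens depth* of Liu and Modarres (2011) is
$$\mathrm{LD}(x)=\mathbb P\big(\max\{\rho(x,X_1),\rho(x,X_2)\}\le\rho(X_1,X_2)\big),\tag{1}$$
where $X_1,X_2$ are independent observations and $\rho$ is the Euclidean distance. They report the asymptotic breakdown point $1-1/\sqrt2$ for its median. Geenens, Nieto-Reyes and Francisci (2023) studied the continuity of (1) with respect to the distribution when $\rho$ is a general fixed metric. For a fixed metric, adding $m$ points to a sample of size $n$ changes the empirical depth by at most $2m/(n+m)$, because the old lenses do not move.

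Cholaquidis, Fraiman, Gamboa and Moreno (2020) introduced the *weighted lens depth* $\mathrm{WLD}_p$, in which $\rho$ is the Fermat distance, estimated by shortest paths through the sample. This depth follows non-convex shapes in the data, and Nguyen et al. (2024) use it to detect out-of-distribution inputs. Here the old lenses do move when points are added.

It is known that noise can create short circuits in learned distances, see Balasubramanian and Schwartz (2002). Fernández, Borghini, Mindlin and Groisman (2023) proved that persistence diagrams based on the Fermat distance tolerate well separated outliers, and Taupin and Chazal (2025) proposed a modified distance that is stable under perturbations of the measure. To our knowledge, neither the breakdown point nor the bias of the weighted lens median has been studied.

We obtain three results, for any $p>1$ and intrinsic dimension $d\ge 2$. **Breakdown point**: It converges almost surely to
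$$\varepsilon_*=\frac{5-\sqrt{21}}2 .$$
No symmetry is needed, and the limit is the same for every distribution we consider. **Maximal bias**: Between a multiple of $n^{1/d}$ and the breakdown point, the largest displacement caused by $m$ points is of order $(m/n^{1/d})^{1-1/p}$. **Consistency**: On a closed manifold, $o(n^{1/d})$ points have no asymptotic effect, even if they are chosen after seeing the sample.

For example, take $d=p=2$. A contamination of $1\%$ cannot send the median to infinity, but it can move it a distance of order $n^{1/4}$. A multiple of $\sqrt n$ points is enough to place the median next to a prescribed point far from the data.

The constant $\varepsilon_*$ arises as follows. Let $t$ be the proportion of original observations, and suppose that the added ones are far away. Counting triples shows that some original point has depth at least about $t^2/3+t(1-t)$, while a remote point has depth at most about $1-t^2$. These values agree at $t=1-\varepsilon_*$. The first is only an average, and the deepest original point would normally exceed it. However, a negligible proportion of the added points can turn the sample, in the learned metric, into a circle. All the original points are then about equally deep.

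### 1.1 Outline

Section 2 fixes the notation. Section 3 gives a deterministic bound, valid in any metric space. Section 4 states the three theorems on the weighted lens median. Section 5 describes the effect of contamination on depth-depth plots. The proofs are in the Appendix.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(x,s)$ for a closed Euclidean ball, and $\mathrm{dist}$ for the Euclidean distance between points or sets. A data set is a finite list of points, with repetitions allowed, and $\mathcal X\cup\mathcal Z$ is the concatenation of two lists. The function
$$\psi(t)=t^2/3+t-1$$
is increasing on $[0,1]$ and vanishes at $1-\varepsilon_*$. Constants $c,C>0$ may change from line to line. *Eventually* means almost surely, for all $n$ large enough.

## 3. The lens median on metric spaces

Let $\mathcal Y=(y_1,\dots,y_N)$ be a data set in a set $E$. Let $\rho:E\times E\to[0,\infty)$ be symmetric and zero on the diagonal, with
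$$\rho(x,x')\le\rho(x,y)+\rho(y,x')\qquad\text{for all }x,x'\in E,\ y\in\mathcal Y.\tag{2}$$
This covers every metric, and also the sample Fermat distance, which satisfies the triangle inequality through data points. The empirical lens depth is
$$\widehat{\mathrm{LD}}(x;\mathcal Y)=\binom N2^{-1}\#\big\{i<j:\ \max\{\rho(x,y_i),\rho(x,y_j)\}\le\rho(y_i,y_j)\big\}.\tag{3}$$
When the inequality in (3) holds, we say that $x$ lies in the *lens* of $y_i$ and $y_j$. The depth takes finitely many values, so it has maximizers. We call them *medians*.

**Proposition 1.** *Let $t>1-\varepsilon_*$, $N>6/\psi(t)$ and $\Delta>0$. Assume that $\rho(y_1,y_i)\le\Delta$ for at least $tN$ indices $i$. Then every median $x$ satisfies*
$$\rho(x,y_1)\le 3^{\lceil 2/\psi(t)\rceil}\Delta .$$

In particular, the lens median has asymptotic breakdown point at least $\varepsilon_*$ in every metric space. This includes the cone of positive definite matrices and the space of phylogenetic trees.

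## 4. The weighted lens median on manifolds

### 4.1 Basic concepts

Fix $p>1$. A path $x_0,\dots,x_k$ in $\mathbb R^D$ has $k$ *hops*, *length* $\sum\|x_{i+1}-x_i\|$ and *cost* $\sum\|x_{i+1}-x_i\|^p$. By Hölder's inequality, any collection of $k$ hops satisfies
$$(\text{length})^p\le k^{p-1}\cdot\text{cost}.\tag{4}$$
The sample Fermat distance $L_p(x,y;\mathcal Y)$ is the least cost of a path from $x$ to $y$ whose intermediate points belong to $\mathcal Y$. Optimal paths are always taken without repeated points. Putting $\rho=L_p(\cdot,\cdot;\mathcal Y)$ in (3) defines $\widehat{\mathrm{WLD}}_p(x;\mathcal Y)$. We denote its set of medians by $\mathrm{Med}_p(\mathcal Y)$.

Hops are measured in the Euclidean norm, as Cholaquidis et al. (2020) propose for an unknown manifold. Lenses are closed, as in their population depth and in Nguyen et al. (2024). Their empirical depth is written with strict inequalities. Our arguments apply to that version too, except that Proposition 1, and the bounds deduced from it, then require that there be no ties among the pairwise distances.

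Let $\mathcal X_n=(X_1,\dots,X_n)$ be the first $n$ terms of an iid sequence whose distribution $P$ has compact support $M\subset\mathbb R^D$, not reduced to a point.

**Condition H.** There are $d>1$ and $C_0$ such that:

1. $C_0^{-1}s^d\le P(B(x,s))\le C_0s^d$ for $x\in M$ and $0<s\le\operatorname{diam}M$;
2. any $x,y\in M$ are joined by a curve in $M$ of length at most $C_0\|x-y\|$.

This holds for a density bounded above and away from zero on a compact connected smooth submanifold of dimension $d\ge2$, with or without boundary. It also holds for such densities on bounded Lipschitz domains, for instance a planar ring.

We measure the bias by the distance to the support. The maximal bias and the breakdown point are
$$b_n(m)=\sup_{|\mathcal Z|\le m}\ \sup_{x\in\mathrm{Med}_p(\mathcal X_n\cup\mathcal Z)}\mathrm{dist}(x,M),\qquad \varepsilon_n=\inf\Big\{\frac m{n+m}:\ b_n(m)=\infty\Big\},$$
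where $\mathcal Z$ ranges over all data sets in $\mathbb R^D$.

### 4.2 Main results

**Theorem 1** (Breakdown point). *Under Condition H, for every $p>1$,*
$$\varepsilon_n\longrightarrow\frac{5-\sqrt{21}}2\qquad a.s.$$

The proof shows that all medians stay bounded below $\varepsilon_*$, and that all of them can be sent to infinity at once above $\varepsilon_*$. So the result does not depend on which median is selected. The same proof applies if the depth is maximized only over the data points, or if observations are replaced rather than added.

**Theorem 2** (Maximal bias). *Assume Condition H and let $0<\varepsilon<\varepsilon_*$. There are $A,c,C>0$, depending only on $P,p,\varepsilon$, such that eventually the following holds for all $m\ge An^{1/d}$ with $m/(n+m)\le\varepsilon$.*

*(a) We have*
$$c\Big(\frac m{n^{1/d}}\Big)^{1-1/p}\le b_n(m)\le C\Big(\frac m{n^{1/d}}\Big)^{1-1/p}.$$

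*(b) Let $z$ satisfy $10\operatorname{diam}M\le\mathrm{dist}(z,M)\le2c\,(m/n^{1/d})^{1-1/p}$. Then there is $\mathcal Z$ with $|\mathcal Z|\le m$ such that*
$$\mathrm{Med}_p(\mathcal X_n\cup\mathcal Z)\subset B\big(z,Cn^{-(p-1)/(pd)}\big).$$

### 4.3 Consistency under contamination

From now on we write
$$r=n^{-1/d},\qquad \ell(x,y;\mathcal Y)=r^{1-p}L_p(x,y;\mathcal Y),$$
where $n$ is the number of original observations. The *normalized cost* of a path is its cost multiplied by $r^{1-p}$.

The first lemma collects estimates of a kind familiar in Euclidean first passage percolation, see Howard and Newman (2001). We prove them because Condition H is weaker than the usual assumptions.

**Lemma 1.** *Under Condition H there are constants $\alpha,C>0$ such that, eventually:*

*(a) every path of distinct points of $\mathcal X_n$, with $k$ hops and length $\lambda$, satisfies $kr\le C(\lambda+\sqrt r)$;*

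*(b) $\ell(x,y;\mathcal X_n)\ge\alpha\|x-y\|$ for all $x,y\in\mathbb R^D$ with $\|x-y\|\ge\sqrt r$;*

*(c) $\ell(x,y;\mathcal X_n)\le C(\|x-y\|+\sqrt r)$ for all $x,y\in M$.*

The second lemma bounds the effect of added points, with no logarithmic loss.

**Lemma 2.** *Under Condition H there is a constant $C$ such that eventually, for all $\mathcal Z$ with $|\mathcal Z|=m\le n^{1/d}$ and all $x,y\in M$,*
$$0\le\ell(x,y;\mathcal X_n)-\ell(x,y;\mathcal X_n\cup\mathcal Z)\le C\,(m/n^{1/d})^{(p-1)/(2p)}.$$

Suppose now that $M$ is a closed connected smooth submanifold of dimension $d\ge2$, and that $P$ has a smooth positive density $f$. The population Fermat distance is $\rho_p(x,y)=\inf_\gamma\int_\gamma f^{(1-p)/d}$, the infimum being over curves in $M$ from $x$ to $y$. The population depth $\mathrm{WLD}_p$ is (1) with $\rho=\rho_p$.

Building on Hwang, Damelin and Hero (2016), Fernández et al. (2023, Proposition 2.6 of the arXiv version) proved that, for a constant $\mu=\mu(p,d)>0$,
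$$\sup_{x,y\in M}|\ell(x,y;\mathcal X_n)-\mu\rho_p(x,y)|\to0\qquad a.s.\tag{5}$$
Their statement is a summable tail bound, from which (5) follows by the Borel–Cantelli lemma.

**Theorem 3** (Consistency). *In this setting, let $m_n=o(n^{1/d})$. Then, almost surely,*
$$\sup_{|\mathcal Z|\le m_n}\ \sup_{x\in M}\big|\widehat{\mathrm{WLD}}_p(x;\mathcal X_n\cup\mathcal Z)-\mathrm{WLD}_p(x)\big|\to0$$
*and*
$$\sup_{|\mathcal Z|\le m_n}\ \sup_{x\in\mathrm{Med}_p(\mathcal X_n\cup\mathcal Z)}\mathrm{dist}\big(x,\operatorname{argmax}\mathrm{WLD}_p\big)\to0 .$$

By Theorem 2, the second conclusion fails when $m_n$ is a large multiple of $n^{1/d}$.

## 5. Depth-depth plots under contamination

The main step towards Theorem 1 is that few points suffice to make the depth almost constant.

**Proposition 2.** *Assume Condition H and let $\delta>0$. There are a constant $C$ and a set $M'\subset M$ with $P(M')\ge1-\delta$ such that, eventually, some $\mathcal Z$ with $|\mathcal Z|\le Cn^{1/d}$ satisfies*
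$$\sup_{x\in\mathbb R^D}\widehat{\mathrm{WLD}}_p(x;\mathcal X_n\cup\mathcal Z)\le\tfrac13+\delta,\qquad \inf_{x\in M'}\widehat{\mathrm{WLD}}_p(x;\mathcal X_n\cup\mathcal Z)\ge\tfrac13-\delta .$$

The depth-depth method represents a new observation by its depths in two training samples. Suppose that both classes have densities bounded above and away from zero on the same manifold, and that both samples have size $n$. By Proposition 2, adding $O(n^{1/d})$ points to each sample confines this representation to any prescribed neighbourhood of $(1/3,1/3)$, with probability as close to one as desired.

## 6. Concluding remarks

The weighted lens median has a positive breakdown point, which is asymptotically independent of the distribution. Yet under any fixed positive proportion of contamination its maximal bias diverges as $n\to\infty$. For this depth, the breakdown point alone is therefore a misleading summary. The number of points that matters is $n^{1/d}$, the order of the number of hops in a shortest path.

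Theorem 2 gives the order of the bias but not its leading constant. Theorems 2 and 3 concern added points only. For $p=1$, Proposition 1 still applies, but we do not claim that it is sharp.

## Appendix

*Proof of Proposition 1.*

Put $J=\lceil2/\psi(t)\rceil$. The sets $\{i:3^k\Delta<\rho(y_1,y_i)\le3^{k+1}\Delta\}$, $0\le k<J$, are disjoint, so one of them has at most $N/J$ elements. For that $k$, let $R=3^k\Delta$ and
$$S=\{i:\rho(y_1,y_i)\le R\},\qquad T=\{i:\rho(y_1,y_i)>3R\}.$$
Then $s=|S|/N\ge t$ and $|T|/N\ge1-s-1/J$.

In every triple, a point opposite a longest side lies in the lens of the other two. This description of the lens depth is used by Kleindessner and von Luxburg (2017). If $i,j\in S$ and $l\in T$, then by (2) the side $ij$ is at most $2R$ and the other two sides exceed $2R$. The point opposite a longest side is therefore $y_i$ or $y_j$. Hence
$$\binom N2\sum_{i\in S}\widehat{\mathrm{LD}}(y_i;\mathcal Y)\ge\binom{|S|}3+\binom{|S|}2|T|,$$
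and some data point has depth at least $s^2/3+s(1-s)-1/J-2/N$.

As in Donoho and Gasko (1992), we compare this with the depth of a remote point. If $\rho(x,y_1)>3R$, then by (2) $x$ lies in no lens of two points indexed by $S$. Its depth is thus at most $1-s^2+1/N$. The difference between the two bounds is $\psi(s)-1/J-3/N>0$. So every median satisfies $\rho(x,y_1)\le3R\le3^J\Delta$. $\square$

The weighted lens depth is invariant under similarities. In the remaining proofs we assume that $0\in M$ and $\operatorname{diam}M=1$, so that $M\subset B(0,1)$. Condition H implies $P(B(x,s))\le Cs^d$ for all $x\in\mathbb R^D$ and $s>0$.

*Proof of Lemma 1.*

(a) For $\beta>0$ we have $\sup_x n\,\mathbb E\,e^{-\beta\|X_1-x\|/r}\le C\beta^{-d}$. Fix $\beta$ so that this is at most $1/(2e)$. By Markov's inequality and successive integration, the expected number of paths of distinct sample points with $k$ hops and length at most $kr/\beta$ is at most $ne^k(2e)^{-k}=n2^{-k}$. Sum over $k\ge r^{-1/2}$ and apply the Borel–Cantelli lemma. Eventually every such path of length $\lambda$ has $kr\le\max\{\sqrt r,\beta\lambda\}$.

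(b) Let an optimal path have $k$ hops and length $\lambda\ge\|x-y\|\ge\sqrt r$. Applying (a) to its intermediate points gives $kr\le C\lambda$. By (4), its normalized cost is at least $\lambda^p/(kr)^{p-1}\ge C^{1-p}\lambda$.

(c) Let $\mathcal N$ be a deterministic maximal $r$-separated subset of $M$. By Condition H, $|\mathcal N|\le Cn$, and a ball of radius $ur$, $u\ge1$, contains at most $Cu^d$ points of $\mathcal N$. Join two points of $\mathcal N$ if their distance is at most $3r$. This graph has bounded degrees. For $x\in M$, let $\bar x$ be a nearest point of $\mathcal N$. Cutting a curve from $x$ to $y$ into pieces of length at most $r$ shows that
$$\bar x\text{ and }\bar y\text{ are joined in the graph by a path with at most }C(1+\|x-y\|/r)\text{ vertices}.\tag{6}$$

For $v\in\mathcal N$, let $\hat v$ be a nearest sample point and put $\xi(v)=\|v-\hat v\|/r$. We claim that eventually every connected set $H\subset\mathcal N$ satisfies
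$$\sum_{v\in H}(1+\xi(v))^{2p}\le C(|H|+r^{-1/2}).\tag{7}$$
The argument follows the method used for greedy lattice animals, see Cox, Gandolfi, Griffin and Kesten (1993).

First, $\mathbb P(\xi(v)>\log n)\le\exp(-(\log n)^d/C_0)$. Since $d>1$, eventually $\xi\le\log n$ on $\mathcal N$.

Next let $q=2p+d+1$. Fix integers $k\in[r^{-1/2},n^2]$ and $u\in[u_0,\log n]$, where $u_0$ is a large constant, and put $j=\lceil ku^{-q}\rceil$. Call a sequence $v_1,\dots,v_j$ in $\mathcal N$ *bad* if

- its length is at most $6kr$;
- its points are pairwise more than $2ur$ apart;
- $\xi(v_i)>u$ for every $i$.

With $\beta=u^{-q}$ we have $\sum_{v'\in\mathcal N}e^{-\beta\|v-v'\|/r}\le C\beta^{-d}$. So the number of sequences of length at most $6kr$ is at most
$$|\mathcal N|\,e^{6\beta k}(C\beta^{-d})^{j-1}\le Cn\,(Cu^{qd})^j .$$
The probability that $j$ given disjoint balls $B(v_i,ur)$ contain no sample point is at most $e^{-ju^d/C_0}$. If $u_0$ is large, a bad sequence therefore exists with probability at most $Cn2^{-j}$. Since $j\ge r^{-1/2}(\log n)^{-q}$, eventually there is no bad sequence for any of these $k$ and $u$.

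Given a connected set $H$, take $k=\max\{|H|,\lceil r^{-1/2}\rceil\}$. A walk around a spanning tree visits all of $H$ and has length at most $6kr$. Thus a subset of $\{v\in H:\xi(v)>u\}$ whose points are more than $2ur$ apart has at most $j-1\le ku^{-q}$ elements. Taking a maximal such subset gives
$$\#\{v\in H:\xi(v)>u\}\le Cku^{d-q}=Cku^{-2p-1}.$$
Multiplying by $u^{2p-1}$ and summing over $u\ge u_0$ proves (7).

Finally, let $v_0,\dots,v_l$ be a path as in (6), without repetitions. The path $x,\hat v_0,\dots,\hat v_l,y$ has cost at most $Cr^p\sum_i(1+\xi(v_i))^p$. Now (c) follows from (6) and (7). $\square$

*Proof of Lemma 2.*

The first inequality is clear. Take an optimal path from $x$ to $y$ through $\mathcal X_n\cup\mathcal Z$, with $k$ hops and length $\lambda$. Its cost is at most $Cr^{p-1}$ by Lemma 1(c). Delete its intermediate points that are not in $\mathcal X_n$. This leaves a path $x=x_0,\dots,x_s=y$ in $M$, of length at most $\lambda$, with $s\ge k-m$.

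Lemma 1(a) and $mr\le1$ give $kr\le C(1+\lambda)$. Then (4) gives $\lambda^p\le C(1+\lambda)^{p-1}$. Hence $\lambda\le C$ and $k\le C/r$.

Call a hop $(x_i,x_{i+1})$ *new* if points were deleted between its ends. There are at most $m$ new hops, and they replace at most $2m$ hops of the optimal path. By (4), their total length is at most $C(mr)^{1-1/p}$.

For each $i$, join $\bar x_i$ to $\bar x_{i+1}$ as in (6). Let $H$ be the union of these paths, and $H'$ the union of those that correspond to new hops. Then $H$ is connected, and
$$|H|\le C/r,\qquad |H'|\le C(mr)^{1-1/p}/r .$$

Replace each new hop by $x_i,\hat v_0,\dots,\hat v_l,x_{i+1}$, where $v_0,\dots,v_l$ is its path in $\mathcal N$, and erase loops. The resulting path has its intermediate points in $\mathcal X_n$ and uses no hop twice. Its hops are of three kinds:

- hops of the optimal path;
- hops $(\hat v,\hat v')$ with $v,v'$ neighbours in $H'$, of length at most $r(3+\xi(v)+\xi(v'))$;
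- at most $2m$ hops between some $x_i$ and $\hat v$, where $v=\bar x_i\in H'$. These have length at most $r(1+\xi(v))$, and $\xi(v)\le1$ unless $i\in\{0,s\}$.

The degrees are bounded. So, by the Cauchy–Schwarz inequality and (7), the last two kinds have total normalized cost at most
$$Cr\Big(m+\sum_{v\in H'}(1+\xi(v))^p\Big)\le Cr\Big(m+\sqrt{|H'|/r}\Big)\le C(mr)^{(p-1)/(2p)}.\qquad\square$$

*A construction used in the next three proofs.*

Since $P$ has no atoms, Fubini's theorem gives a unit vector $e_1$ with $\mathbb P(\langle X_1-X_2,e_1\rangle=0)=0$. Thus $\langle X_1,e_1\rangle$ has a continuous distribution function. Let $e_2$ be a unit vector orthogonal to $e_1$, and let $\Pi$ be the plane they span.

Given $K\ge4$ and $\delta_0\in(0,1)$, choose disjoint compact intervals $I_1<\dots<I_K$ in $[-1,1]$ such that each convex set
$$S_j=\{x\in B(0,1):\langle x,e_1\rangle\in I_j\}$$
has probability $(1-\delta_0)/K$. With $c_j$ the midpoint of $I_j$, put
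$$o_j=c_je_1,\qquad a_j=c_je_1+(4-c_j^2)^{1/2}e_2 .$$
Note that $\|a_j\|=2$.

A *cable* $\Gamma_j$ is the union of the segment $[o_j,a_j]$ and of one or two rectifiable arcs that start at $a_j$ and stay in $\{\|x\|\ge2\}$. Put $F_j=S_j\cup\Gamma_j$. There is $w_0\in(0,1/4]$, depending only on the intervals, such that
$$\text{no ball of radius }w_0\text{ centred in }B(0,3/2)\text{ meets two of the sets }F_j.\tag{8}$$

**Lemma 3.** *Fix the intervals and $\eta>0$. There is a constant $C$ such that eventually, for all $\Lambda\ge1$ and all cables of length at most $\Lambda$, there are finite sets $Z_j\subset F_j$ with the following properties. The set $Z_j$ contains $a_j$ and the endpoints of $\Gamma_j$, it has at most $C\Lambda^{p/(p-1)}n^{1/d}$ points, and*
$$\ell(x,y;\mathcal X_n\cup Z_j)\le\eta\qquad\text{for all }x,y\in Z_j\cup(M\cap S_j).$$

*Proof.* By Lemma 1(c), there is a fixed finite subset of $M\cap S_j$ that eventually can be reached from every point of $M\cap S_j$ at normalized cost at most $\eta/3$. Join its points to $o_j$ by segments, which lie in $S_j$. Together with $\Gamma_j$, these segments form a connected network of length $\Lambda'\le C\Lambda$.

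Subdivide the network into arcs of length at most $h=r(\eta/(3\Lambda'))^{1/(p-1)}$, and let $Z_j$ be the set of all vertices. Any two vertices are joined at cost at most $\Lambda'h^{p-1}=r^{p-1}\eta/3$. The result follows from (2). $\square$

We write $\mathcal B=\mathcal X_n\cup Z_1\cup\dots\cup Z_K$, and we call $G_j=Z_j\cup(\mathcal X_n\cap S_j)\subset F_j$ the $j$th *group*. A *link* is a path whose intermediate points belong to $\mathcal X_n$. A path through $\mathcal B$ splits into links when it is cut at its visits to the groups. By (8) and Lemma 1(b), eventually
$$\text{a link between different groups is a single hop or has normalized cost at least }\alpha w_0.\tag{9}$$
Indeed, any intermediate point is at distance more than $w_0$ from one of the two ends.

In the next three proofs, $\ell(x,y)$ stands for $\ell(x,y;\mathcal B)$.

*Proof of Proposition 2.*

Take $K$ large and $\delta_0=1/K$. Read indices modulo $K$, and let $|i-j|_K$ be the cyclic distance.

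The points $a_j$ lie on the circle of radius $2$ centred at $0$ in $\Pi$. Cut this circle halfway between cyclically consecutive points $a_j$. Let $\Gamma_j$ consist of $[o_j,a_j]$ and the closed arc containing $a_j$. Choose $w\in(0,w_0]$ so small that

- no ball of radius $w$ meets both $F_i$ and $F_j$ when $|i-j|_K\ge2$;
- the caps $U_j=\{x:\|x\|\le2+w,\ \langle x,a_j/2\rangle>2-w\}$ are disjoint.

The second condition is for later use. Put $\theta=\alpha w/K$. Now shorten the arcs slightly at both ends, so that consecutive arcs are separated by a gap of Euclidean length $(\theta r^{p-1})^{1/p}$. For large $n$, this is the distance between $F_j$ and $F_{j+1}$. Apply Lemma 3 with $\eta=\theta/K$. This uses $O(n^{1/d})$ points.

Crossing a gap has normalized cost $\theta$, and crossing a group has normalized cost at most $\theta/K$. Hence
$$\ell(x,y)\le\theta(|i-j|_K+1)\qquad\text{for }x\in Z_i\cup(M\cap S_i),\ y\in G_j.\tag{10}$$

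By (9), a link between adjacent groups has normalized cost at least $\theta$. By Lemma 1(b), a link between groups at cyclic distance at least $2$ has normalized cost at least $\alpha w=K\theta$. Therefore
$$\ell(y,y')\ge\theta|j-k|_K\qquad\text{for }y\in G_j,\ y'\in G_k.\tag{11}$$

For an arbitrary $x\in\mathbb R^D$, let $i(x)$ be the index of a set $F_i$ nearest to $x$. If $|i'-i(x)|_K\ge2$, then $\mathrm{dist}(x,F_{i'})>w$, so a link from $x$ to $G_{i'}$ has normalized cost at least $K\theta$. Considering the first group visited by a path from $x$, and using (11), we get
$$\ell(x,y)\ge\theta(|i(x)-j|_K-1)\qquad\text{for }x\in\mathbb R^D,\ y\in G_j.\tag{12}$$

Fix $i$, and let $j,k$ be independent and uniform modulo $K$. For $|s|\le2$,
$$\begin{aligned}\mathbb P\big(\max\{|i-j|_K,|i-k|_K\}\le|j-k|_K+s\big)&=\tfrac13+O(1/K),\\ \mathbb P\big(|i-j|_K\le|j-k|_K+s\big)&=\tfrac12+O(1/K),\end{aligned}\tag{13}$$
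with absolute constants. To see this, note that by rotation invariance $i$ may be taken uniform too. The three distances are then exchangeable, and two of them differ by at most $2$ with probability $O(1/K)$.

Let $y\in G_j$ and $y'\in G_k$. By (10) and (12), a point $x$ can lie in their lens only if the first event in (13) holds with $i=i(x)$ and $s=2$. By (10) and (11), a point $x\in M\cap S_i$ does lie in their lens if that event holds with $s=-1$.

Each $S_j$ contains $n(1-1/K)/K+o(n)$ sample points. The pairs involving any other data point form a proportion $O(1/K)+o(1)$ of all pairs. The result follows with $M'=M\cap\bigcup_jS_j$ and $K$ large. $\square$

*Proof of Theorem 1.*

**Lower bound.** Let $\varepsilon<\varepsilon_*$, $m/(n+m)\le\varepsilon$ and $|\mathcal Z|\le m$. Adding points does not increase distances. So by Lemma 1(c), Proposition 1 eventually applies to $\mathcal X_n\cup\mathcal Z$ with $y_1=X_1$, $t=1-\varepsilon$ and $\Delta=Cr^{p-1}$.

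Every median is thus joined to $X_1$ by a path of cost at most $Cr^{p-1}$, where $C$ now depends on $\varepsilon$. This path reaches $\mathcal X_n$ within $m+1$ hops. By (4),
$$b_n(m)\le C\big((m+1)r\big)^{1-1/p}<\infty.\tag{14}$$
Hence $\liminf\varepsilon_n\ge\varepsilon_*$ a.s.

**Upper bound.** Let $\varepsilon_*<\varepsilon<1$ and $t=1-\varepsilon$, and let $m/(n+m)\to\varepsilon$. Since $\psi(t)<0$ and $t<1$,
$$\max\{t^2/3+t(1-t),\ 2t(1-t)\}<1-t^2.\tag{15}$$

Start from the data set $\mathcal B\subset B(0,2)$ built in the proof of Proposition 2, which uses $o(n)$ added points. Put $u_j=a_j/2$. Choose $\sigma\in(0,1/4]$ with $\|u_j-u_k\|\ge2\sigma$ for $j\ne k$, and put $v_j=(1+\sigma)u_j$. Since $p>1$, the unit circle of $\Pi$ has a finite subset $V$, containing all the $u_j$, in which any two points are joined at cost less than $\sigma^p$.

Add the set $RV$ to the data, where $R$ is large. Distribute the remaining $m-o(n)$ points as evenly as possible among the $K$ sites $Rv_j$. Write $L$ for the sample Fermat distance of the resulting data set.

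Fix $n$ and $T>3$. In Steps 1 and 2, limits are taken as $R\to\infty$, uniformly over $x\in B(0,T)$. For large $R$, the remote points do not affect distances between points of $B(0,T)$.

*Step 1: optimal paths from $Rv_j$ to $x\in B(0,T)$.* The path $Rv_j,Ru_j,x$ costs $R^p(1+\sigma^p+o(1))$. Any hop between the remote points and $B(0,T)$ costs at least $R^p(1+o(1))$, so an optimal path contains exactly one such hop. That hop cannot start at a site $Rv_k$, because $(1+\sigma)^p>1+\sigma^p$. It therefore starts in $RV$.

The single hop from $Rv_j$ to $Ru_j$ costs $\sigma^pR^p$. Every other route from $Rv_j$ to a point of $RV$, through the remote points, costs at least $(\sigma^p+c)R^p$ for some $c>0$. So an optimal path begins with $Rv_j,Ru_j,q$ for some $q\in\mathcal B\cup\{x\}$, and
$$L(Rv_j,x)=R^p(1+\sigma^p+o(1)).\tag{16}$$

Assume further that $\langle x,u_j\rangle\le2-w$. The set $\mathcal B$ is finite, and $a_j$ is the only point of $B(0,2)$ where $\langle\cdot,u_j\rangle=2$. So if $q\neq a_j$, then $\langle q,u_j\rangle\le2-c'$ for some $c'>0$ independent of $R$ and $x$. The hop from $Ru_j$ to $q$ then costs at least $(R-2+c')^p$.

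Since $p>1$, for large $R$ this exceeds $(R-2)^p+(T+2)^p$, which bounds the cost of the path $Ru_j,a_j,x$. Hence $q=a_j$. With $L_0=(\sigma R)^p+(R-2)^p$, we obtain
$$L(Rv_j,x)=L_0+L(a_j,x),\qquad\text{while}\qquad L(Rv_j,y)\le L_0+L(a_j,y)\ \text{ for all }y\in\mathcal B.\tag{17}$$

*Step 2: the lenses containing $Ru_1$.* Every other data location is at distance at least $\sigma R$ from $Rv_j$, and $\|Rv_j-Rv_k\|\ge2\sigma R$ for $j\ne k$. Together with the choice of $V$, this gives
$$L(Ru_1,Rv_j)<2(\sigma R)^p\le L(Rv_j,Rv_k)<3(\sigma R)^p\qquad(j\ne k).\tag{18}$$
So $Ru_1$ lies in the lens of any two different sites.

For $y\in\mathcal B$ we have $L(Ru_1,y)\le R^p(1+o(1))$. By (16) and (18), $Ru_1$ also lies in the lens of $Rv_j$ and $y$. Finally, (16) and (18) show that no point of $B(0,T)$ lies in the lens of two sites, because $3\sigma^p<1$.

*Step 3: comparison of depths.* For each $n$ and $T$, take $R$ so large that Steps 1 and 2 apply. In this step, $o(1)$ refers to $n\to\infty$ and does not depend on $T$. By Step 2, the depth of $Ru_1$ is at least
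$$1-t^2-1/K-o(1).$$

Let $\|x\|\le2+w$. The caps $U_j$ are disjoint, so (17) holds for all $j$ with at most one exception. For these $j$, if $x$ lies in the lens of $Rv_j$ and $y\in G_k$, then $\ell(a_j,x)\le\ell(a_j,y)$. By (10) and (12), this forces $|i(x)-j|_K\le|j-k|_K+2$.

By (13), $x$ therefore lies in at most a proportion $1/2+O(1/K)+o(1)$ of the lenses formed by a site and a sample point. As in the proof of Proposition 2, it lies in at most a proportion $1/3+O(1/K)+o(1)$ of the lenses of two sample points. Its depth is thus at most
$$t^2/3+t(1-t)+O(1/K)+o(1).$$

Let $2+w<\|x\|\le T$. A link from $x$ to any group has normalized cost at least $\alpha w=K\theta$. By (10), $x$ lies in no lens of two points of the groups. Its depth is at most $2t(1-t)+O(1/K)+o(1)$.

In view of (15), fix $K$ large. Then eventually, for every $T>3$, there is $R$ such that $Ru_1$ is strictly deeper than every point of $B(0,T)$. Hence $b_n(m)=\infty$. Letting $\varepsilon\downarrow\varepsilon_*$ along a sequence gives $\limsup\varepsilon_n\le\varepsilon_*$ a.s. $\square$

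*Proof of Theorem 2.*

The upper bound in (a) is (14). The lower bound follows from (b), applied to a point $z$ at the largest permitted distance, once $A$ is chosen with $2cA^{1-1/p}\ge10$. We prove (b). Take $K=4$ and $\delta_0=1/100$, and note that $\|z\|\ge10$.

*Step 1: four cables ending near $z$.* Consider first the point $z_0=10e_2$. In $\Pi$, choose four polygonal cables that end at $z_0$ and are otherwise disjoint. Choose them so that their final segments have length $1$ and reach $z_0$ from the four directions $\pm e_1,\pm e_2$. By compactness, there is $c_0>0$ such that
$$\text{points of different sets }F_j\text{ at distance less than }c_0\text{ both lie on final segments}.\tag{19}$$

For general $z$, put $\lambda=\|z\|/10\ge1$. Let $Q_\tau$, $0\le\tau\le1$, be planar rotations with constant angular speed at most $\pi$, such that $Q_0$ is the identity and $\lambda Q_1z_0=z$. Define
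$$\Phi(x)=\big(1+(\lambda-1)\tau\big)Q_\tau x,\qquad\text{where }\tau=\min\{1,(\|x\|-2)_+\}.$$
This map is the identity on $B(0,2)$, is a similarity outside $B(0,3)$, and sends $z_0$ to $z$. It is the composition of a twist, which is bi-Lipschitz with absolute constants, and a radial map, which is $4\lambda$-Lipschitz and does not decrease distances.

The images of the four cables are therefore cables of length at most $C\|z\|$. Their final segments meet at $z$ at right or straight angles, and (19) holds for them with a constant $c_0$ independent of $z$.

Put $\theta=\alpha w_0/2$, and define $\gamma$ by $(\sqrt2\gamma)^p=\theta r^{p-1}$. Shorten each final segment so that it stops at distance $\gamma$ from $z$. Apply Lemma 3 with $\eta=\theta/10$. The number of added points is at most $C\,\mathrm{dist}(z,M)^{p/(p-1)}n^{1/d}$. If the constant $c$ in the statement is small enough, this is at most $m/25\le n/25$.

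*Step 2: distances between groups.* Put $\kappa(j,j)=0$. For $j\ne k$, put $\kappa(j,k)=1$ if the corresponding final segments are orthogonal, and $\kappa(j,k)=\sqrt2$ if they are opposite. This is the metric on the vertices of a unit square.

A hop between orthogonal final segments has normalized cost at least $\theta$. A hop between opposite ones has normalized cost at least $2^{p/2}\theta\ge\sqrt2\,\theta$. Using also (9) and (19), we get, eventually,
$$\ell(y,y')\ge\theta\kappa(j,k)\qquad\text{for }y\in G_j,\ y'\in G_k.\tag{20}$$
In the other direction,
$$\ell(y,y')\le\theta/10\ \text{ if }j=k,\qquad \ell(y,y')\le1.2\,\theta\ \text{ if }\kappa(j,k)=1.\tag{21}$$
Moreover, $\ell(z,y)\le2^{-p/2}\theta+\theta/10<\theta$ for every $y$ in a group. So $z$ lies in the lens of any two points from different groups. This accounts for $12$ of the $16$ ordered pairs of groups.

*Step 3: points away from $z$.* Say that $x$ *reaches* $G_i$ if some link from $x$ to $G_i$ has normalized cost less than $2\theta=\alpha w_0$. If $\|x\|\le3/2$, then $x$ reaches at most one group, by (8) and Lemma 1(b).

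If $\|x\|>3/2$, then for large $n$ such a link cannot contain a sample point. It is thus a single hop, of length less than $3\gamma$. Suppose that $x$ reaches two groups, at points $y$ and $y'$. Then $\|y-y'\|\le6\gamma$. By (19), both points lie on final segments, so $\|y-z\|\le\|y-y'\|$. Hence $\|x-z\|\le9\gamma$.

Now let $\|x-z\|>9\gamma$. There is $i$ such that $x$ reaches no group other than $G_i$. By (20), $\ell(x,y)\ge\theta\kappa(i,j)$ for all $j$ and all $y\in G_j$. Comparing with (21), $x$ lies in no lens of

- two points of the same group $G_j$, $j\ne i$, which excludes $3$ ordered pairs of groups;
- a point of the group opposite to $G_i$ and a point of a group adjacent to $G_i$, which excludes $4$ more.

Since $0.99/1.04>0.95$, each group eventually contains more than a proportion $0.95/4$ of the data. So the depth of $z$ is at least $\frac{12}{16}(0.95)^2-o(1)>0.67$. Outside $B(z,9\gamma)$, the depth is at most $1-\frac7{16}(0.95)^2+o(1)<0.61$. All these estimates are uniform in $z$ and $m$, and $\gamma=Cn^{-(p-1)/(pd)}$. $\square$

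*Proof of Theorem 3.*

Write $\rho=\mu\rho_p$ and $\mathcal Y=\mathcal X_n\cup\mathcal Z$. All $o(1)$ terms are almost sure, and uniform over $|\mathcal Z|\le m_n$ and over the points considered. By Lemma 2 and (5),
$$\ell(x,y;\mathcal Y)=\rho(x,y)+o(1)\qquad\text{for }x,y\in M.\tag{22}$$

For $s\in\mathbb R$ and $x\in M$, define
$$W_s(x)=\mathbb P\big(\max\{\rho(x,X_1),\rho(x,X_2)\}\le\rho(X_1,X_2)+s\big),$$
and let $W_{s,n}(x)$ be the corresponding U-statistic based on $\mathcal X_n$. Then $W_0=\mathrm{WLD}_p$. Distance spheres of a Riemannian metric have zero volume, so $(s,x)\mapsto W_s(x)$ is continuous by dominated convergence.

Pairs involving $\mathcal Z$ form a vanishing proportion of all pairs. So by (22), for fixed $s>0$ and all $x\in M$,
$$W_{-s,n}(x)-o(1)\le\widehat{\mathrm{WLD}}_p(x;\mathcal Y)\le W_{s,n}(x)+o(1).$$
Apply the strong law for U-statistics at the points of a finite $s$-net of $(M,\rho)$. With the triangle inequality, this gives
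$$W_{-s,n}(x)\ge W_{-3s}(x)-o(1),\qquad W_{s,n}(x)\le W_{3s}(x)+o(1).\tag{23}$$
Letting $s\downarrow0$ along a sequence proves the first assertion.

Let $x$ be a median of $\mathcal Y$, possibly outside $M$, and let $x'$ be a nearest point of $M$. The depth of $x$ is at least $\max\mathrm{WLD}_p-o(1)$, and $\max\mathrm{WLD}_p\ge\mathbb E\,\mathrm{WLD}_p(X_3)\ge1/3$. So eventually $x$ lies in the lens of two sample points. By (2) and Lemma 1(c), $\ell(x,y;\mathcal Y)\le C$ for all $y\in\mathcal X_n$.

An optimal path from $x$ to such a $y$ first meets $\mathcal X_n$ at a point $q$, within $m_n+1$ hops. By (4), $\|x-q\|=o(1)$. Hence $\|x-x'\|=o(1)$ and, by (22),
$$\ell(x,y;\mathcal Y)\ge\ell(q,y;\mathcal Y)\ge\rho(x',y)-o(1).$$
Consequently $\widehat{\mathrm{WLD}}_p(x;\mathcal Y)\le W_{s,n}(x')+o(1)$ for every fixed $s>0$. By (23), $\mathrm{WLD}_p(x')\ge\max\mathrm{WLD}_p-o(1)$. The second assertion follows because $\mathrm{WLD}_p$ is continuous and $M$ is compact. $\square$
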